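# LOGIC BASED RECOGNITION OF COMPACT CLASSES - THE OPTIMAL LEARNING SET EXPONENT FOR SEPARATION RULES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Logic separation classifies a vertex of the $n$-cube by asking which learning objects lie between it and other learning objects. Aslanyan and Ryazanov showed that it recovers Hamming balls, perturbed in a thin belt, from $2^{n-o(\sqrt n)}$ uniformly random examples. We show that voting over the same relation needs only $(2/\sqrt3)^n\approx1.155^n$ examples, times any factor tending to infinity. If pairs within one class also vote, every Boolean function with $o(2^n)$ boundary vertices is recovered from $(2/\sqrt3+o(1))^n$ examples. When both classes occupy a non-vanishing share of the cube, no rule that sees a new object only through the separation relation succeeds with $O((2/\sqrt3)^n)$ examples. We also determine exactly the functions that the original rule recovers at all sizes $2^{n-o(\sqrt n)}$.

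## 1. Introduction

A recognition procedure extends a classification from a learning set to the whole space of objects. Similarity and voting models [1] compare a new object with individual learning objects. Logic separation [2, 3] compares it with pairs of them. This paper asks how large a random learning set must be for such comparisons to recover the classes.

The framework is as follows. Let $E^n=\{0,1\}^n$ have uniform measure $\mu$, Hamming distance $\rho$ and balls $B(x,r)$. Let $[x,y]$ be the smallest subcube containing $x$ and $y$. The two classes are given by $f:E^n\to\{-1,1\}$, and $A=f^{-1}(1)$. The learning set $L$ is a uniformly random sequence of $l$ distinct vertices, labelled by $f$. The separation relation $\beta\oplus\gamma\le\beta\oplus\alpha$ means that $\gamma\in[\alpha,\beta]$. Put
$$S(\alpha)=\{(\beta,\gamma)\in L^2:\ \beta\ne\gamma,\ \gamma\in[\alpha,\beta]\}.$$
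A *separation rule* is any rule whose answer at $\alpha$ is determined by the labelled learning set and $S(\alpha)$.

We say that $\beta\in L$, and its class, *reach* $\alpha$ if $[\alpha,\beta]$ contains no learning object of the other class. The original separation rule $F_0$ assigns $\alpha$ to a class when only that class reaches it. Otherwise it leaves $\alpha$ undecided. The *error* of a rule is the measure of the vertices where it does not return the value of $f$. Asymptotic statements refer to sequences $f=f_n$, $l=l(n)$. A rule *recovers* $f$ if its error tends to 0 in probability.

Let $\Gamma_r=\Gamma_r(f)$ be the set of vertices within distance $r$ of the opposite class. As in [4], $f$ is *compact* if $\mu(\Gamma_1)\to0$. We call it *strongly compact* if $\mu(\Gamma_r)\to0$ for every $r=o(\sqrt n)$, and *nondegenerate* if $\mu(A)$ stays away from 0 and 1.

The class $K(n)$ of [4] consists of the functions that, for some centre $a$, equal $1$ when $\rho(x,a)\le k_1$ and $-1$ when $\rho(x,a)\ge k_2$, where the belt $k_1<\rho(x,a)<k_2$ has measure $o(1)$. These functions are strongly compact, since each layer of the cube has measure $O(n^{-1/2})$.

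Aslanyan and Ryazanov [4, Proposition 5(12)] showed that $F_0$ recovers $f\in K(n)$ when
$$l\ge n2^{n-\varepsilon(n)\sqrt n},\qquad \varepsilon(n)\to0.$$
We know of no later improvement. The later study [5], for example, concerns the size of the associated normal forms. In [4] the undecided area is passed to voting algorithms, without an estimate of what voting gains. Our main result, Proposition 6, gives that estimate. Put
$$l_0=(2/\sqrt3)^n.$$
One voting rule, independent of $f$, recovers every strongly compact function when $l/l_0\to\infty$, and every compact function when $l\ge(2/\sqrt3+\varepsilon)^n$ for a fixed $\varepsilon>0$. It uses labels and the separation relation, and reads no coordinates or distances. Unlike $F_0$, it also uses pairs within a class. For nondegenerate $f\in K(n)$ we obtain the same size with opposite-class pairs only. For nondegenerate $f$, the condition $l/l_0\to\infty$ is necessary for every separation rule.

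Proposition 5 shows that a change of rule is unavoidable. The conclusion of [4] holds for $F_0$ precisely on the strongly compact functions, and its exponent $n-o(\sqrt n)$ cannot be improved for any nondegenerate function.

Several ideas come from elsewhere. The size $l_0$ is the threshold at which one of a family of random sets contains another. It is due to Rényi [6], and the Poisson law for such containments is due to Stark [7]. Repeated fitting of residuals is the idea of $L_2$-boosting [8], used here with fresh data in each round as in online gradient methods [9]. Perrot and von Luxburg [10] boost classifiers built from distance comparisons in triples, and derive a lower bound from the absence of applicable triples. Harper's inequality [11] is applied to classification boundaries in [12].

Our lower bounds concern separation rules only. With access to coordinates, the low-degree algorithm [13] learns compact functions from $2^{o(n)}$ examples.

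## 2. Separation Estimates for Arbitrary Boolean Functions

Each proposition is proved by the argument that precedes it. Logarithms are binary unless a base is shown. Write $p=l/2^n=2^{-s}$, and let $U$ be the set where $F_0$ fails. A learning object nearest to $\alpha$ always reaches $\alpha$. Hence $\alpha\in U$ exactly when the class opposite to $\alpha$ reaches it.

For every fixed $Y\subseteq E^n$,
$$\mathbf P(L\cap Y=\emptyset)\le(1-p)^{|Y|}\le e^{-p|Y|}.\tag{1}$$
Suppose that $B(\alpha,R)$ contains distinct vertices $y_1,\dots,y_M$ of a class $C$, where $M\le2^{n-1}$. Condition on $y_j$ being the first of them that belongs to $L$. Each vertex of the other class then belongs to $L$ with probability $(l-1)/(2^n-j)\le2p$. Since $|[\alpha,y_j]|\le2^R$, we get
$$\mathbf P(C\text{ does not reach }\alpha)\le e^{-pM}+p2^{R+1}.\tag{2}$$

To apply (2), we show that a vertex close to one point of a set is usually almost as close to many of its points. Take a nonempty $C\subseteq E^n$ and integers $r\ge0$ and $u,M\ge1$. Put $R=r+2u$ and
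$$X=\{x:\ \rho(x,C)\le r,\ |C\cap B(x,R)|<M\}.$$
Let $x_0,\dots,x_{2u}$ be a simple random walk with a uniform start. Given $x_u$, its ends are independent and identically distributed. So both lie in $X$ with probability at least $\mu(X)^2$. By time reversal, the event
$$x_0,x_{2u}\in X,\qquad\rho(x_{2u},C)\le\rho(x_0,C)$$
has probability at least $\mu(X)^2/2$.

On this event let $y\in C$ be nearest to $x_{2u}$. The whole walk lies in $B(y,R)$. Also $\rho(x_{2u},y)\le\rho(x_0,y)$, so at least $u$ steps go towards $y$. A given $x_0\in X$ admits fewer than $M$ candidates for $y$. For a fixed candidate, a step from inside $B(y,R)$ goes towards $y$ with probability at most $R/n$. There are at most $4^u$ choices of $u$ steps. Thus $\mu(X)^2/2\le\mu(X)M(4R/n)^u$, which gives:

**Proposition 1.** *For every nonempty $C\subseteq E^n$ and all integers $r\ge0$ and $u,M\ge1$, with $R=r+2u$,*
$$\mu\{x:\ \rho(x,C)\le r,\ |C\cap B(x,R)|<M\}\le2M(4R/n)^u.$$

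We can now locate $U$. Put
$$r_+=\lceil s+\log(s+1)+2\log\log n\rceil.$$
Suppose that $\alpha\notin\Gamma_{r_+}$ is reached by an object $\beta$ of the opposite class. Then $[\alpha,\beta]$ contains an $r_+$-dimensional subcube through $\alpha$. This subcube lies in the class of $\alpha$, so it must miss $L$. By (1), some such subcube misses $L$ with probability at most $n^{r_+}\exp(-(s+1)\log^2n)$. This tends to 0 uniformly in $s$.

For the other direction assume $s\to\infty$ and $s=o(n)$. Take
$$R=\lfloor s-\log s\rfloor,\quad M=\lceil s2^s\rceil,\quad u=\Big\lceil\frac{2s}{\log(n/(4s))}\Big\rceil,\quad r_-=R-2u.$$
Then $r_-\sim s$ and $(4R/n)^u\le4^{-s}$. Apply Proposition 1 to each nonempty class. Outside a set of measure $4M4^{-s}=o(1)$, every $\alpha\in\Gamma_{r_-}$ has at least $M$ vertices of the opposite class in $B(\alpha,R)$. By (2), such a vertex lies outside $U$ with probability at most $e^{-s}+2/s$. We have proved:

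**Proposition 2.** *For arbitrary $f$ and $l$, $\mathbf E\mu(U\setminus\Gamma_{r_+})\to0$. If $s\to\infty$ and $s=o(n)$, then also $\mathbf E\mu(\Gamma_{r_-}\setminus U)\to0$, where $r_-\sim s$.*

Thus $F_0$ loses a neighbourhood of the boundary of width about $\log(2^n/l)$. We next count separation relations and show that a much narrower neighbourhood controls the error.

Whenever at most $(6/5)^nl_0$ learning objects are used, we treat them as independent uniform vertices. Probabilities and expected errors change by at most the probability of a repetition, which is less than
$$(6/5)^{2n}l_0^2\,2^{-n}=0.96^n.\tag{3}$$

Norms are taken in $L^2(\mu)$. Let $W(\alpha,\beta,\gamma)$ equal $(4/3)^n$ if $\gamma\in[\alpha,\beta]$, and 0 otherwise. Averaging over one uniform argument gives
$$\mathbf E_\beta W=(4/3)^n2^{-\rho(\alpha,\gamma)},\qquad \mathbf E_\gamma W=(4/3)^n2^{\rho(\alpha,\beta)-n}.\tag{4}$$
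Consequently
$$Th(\alpha):=\mathbf E_{\beta,\gamma}[Wh(\gamma)]=\sum_\gamma(1/3)^{\rho(\alpha,\gamma)}(2/3)^{n-\rho(\alpha,\gamma)}h(\gamma).$$
So $T$ is the noise operator that flips each coordinate with probability $1/3$. It multiplies the Fourier coefficient $\hat h(J)$, $J\subseteq\{1,\dots,n\}$, by $3^{-|J|}$ [14]. In particular, $T$ and $I-T$ are contractions.

Take independent uniform vertices $\beta_1,\dots,\beta_m,\gamma_1,\dots,\gamma_m$ and fixed functions $G,h$ with $|G(\beta,\gamma)|\le|h(\gamma)|$. Consider the vote
$$V_G(\alpha)=\frac1{m^2}\sum_{i,j}W(\alpha,\beta_i,\gamma_j)G(\beta_i,\gamma_j).$$
Terms sharing neither $\beta_i$ nor $\gamma_j$ are independent, so
$$\operatorname{Var}V_G(\alpha)\le\frac{\mathbf E(WG)^2}{m^2}+\frac{\mathbf E_\gamma(\mathbf E_\beta WG)^2}{m}+\frac{\mathbf E_\beta(\mathbf E_\gamma WG)^2}{m}.$$
Average the three numerators over $\alpha$.

- For fixed $\gamma$, the relation $\gamma\in[\alpha,\beta]$ has probability $(3/4)^n$. The first average is therefore at most $(4/3)^n\|h\|^2$.
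- We have $\mathbf E_\alpha4^{-\rho(\alpha,\gamma)}=(5/8)^n$. By (4), the second is at most $(16/9)^n(5/8)^n\|h\|^2=(10/9)^n\|h\|^2$.
- By the Cauchy-Schwarz inequality, $(\mathbf E_\gamma WG)^2\le(\mathbf E_\gamma W)\,\mathbf E_\gamma[Wh(\gamma)^2]$. For fixed $\gamma$, the mean of $2^{\rho(\alpha,\beta)-n}\mathbf 1[\gamma\in[\alpha,\beta]]$ is a product of $n$ factors $(\frac12+1+1+0)/4=5/8$. So the third is also at most $(10/9)^n\|h\|^2$.

Altogether,
$$\mathbf E\|V_G-\mathbf EV_G\|^2\le\eta\|h\|^2,\qquad\eta=\frac{l_0^2}{m^2}+\frac{2(10/9)^n}{m}.\tag{5}$$

We now define the voting rule $F_1$. Put
$$k=\Big\lfloor\tfrac12\sqrt{\min\{l/l_0,\,(6/5)^n\}}\Big\rfloor,\qquad m=\lceil kl_0\rceil,\tag{6}$$
and assume $k\ge2$. Then $2km\le\min\{l,(6/5)^nl_0\}$. Split the first $2km$ learning objects into consecutive blocks $P_1,Q_1,\dots,P_k,Q_k$ of size $m$. Start with $g_0=0$, and for $t=1,\dots,k$ set
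$$g_t(\alpha)=g_{t-1}(\alpha)+\frac{l_0^2}{m^2}\sum_{\substack{\beta\in P_t,\ \gamma\in Q_t\\ \gamma\in[\alpha,\beta]}}\big(f(\gamma)-g_{t-1}(\gamma)\big).$$
The rule $F_1$ answers $1$ if $g_k(\alpha)\ge0$, and $-1$ otherwise. Each intermediate object $\gamma$ votes with the part of its label that the earlier rounds did not explain. The computation needs only the labels, the set $S(\alpha)$, and the sets $S(\gamma)$ for $\gamma\in L$.

Let $h_t=f-g_t$. A wrong answer at $\alpha$ forces $|h_k(\alpha)|\ge1$, so the error is at most $\|h_k\|^2$. Write $d_t=h_t-(I-T)^tf$ and $v_t=\mathbf E\|d_t\|^2$. Given the earlier blocks, the increment $g_t-g_{t-1}$ is a vote $V_G$ with $G(\beta,\gamma)=h_{t-1}(\gamma)$. Its conditional mean is $Th_{t-1}$, and
$$d_t=(I-T)d_{t-1}-(g_t-g_{t-1}-Th_{t-1}).$$
It follows that $\mathbf Ed_t=0$, and hence
$$\mathbf E\|h_t\|^2=\|(I-T)^tf\|^2+v_t\le1+v_t.$$
Applying (5) conditionally gives $v_t\le v_{t-1}+\eta(1+v_{t-1})$. Since $v_0=0$,
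$$\mathbf E\|h_k\|^2\le\|(I-T)^kf\|^2+e^{k\eta}-1.\tag{7}$$
By (6), $k\eta\le1/k+2\kappa^n$, where $\kappa=5/(3\sqrt3)<0.97$.

It remains to bound the first term of (7). Put $y=\log_3k$. For every integer $j\ge0$,
$$(1-3^{-j})^{2k}\le j/y.\tag{8}$$
This is clear if $j=0$ or $j\ge y$. If $1\le j<y$, the left side is at most
$$\exp(-2\cdot3^{y-j})\le e^{-(y-j)}\le\frac1{1+y-j}\le\frac jy,$$
where the last step is equivalent to $(j-1)(y-j)\ge0$.

Fix an integer $r\ge1$. Let $D(x)$ be the distance from $x$ to the opposite class, infinite if that class is empty. We use the standard truncation $g=f\cdot\min\{1,D/r\}$. It satisfies $\|f-g\|^2\le\mu(\Gamma_r)$. Along any edge $g$ changes by at most $2/r$, and it does not change along an edge with an end outside $\Gamma_r$. Writing $x^i$ for $x$ with coordinate $i$ flipped, we get
$$\sum_J|J|\hat g(J)^2=\frac14\sum_{i=1}^n\mathbf E_x\big(g(x)-g(x^i)\big)^2\le\frac{n\mu(\Gamma_r)}{r^2}.$$
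Parseval's identity and (8) now give
$$\|(I-T)^kf\|^2\le2\|f-g\|^2+2\|(I-T)^kg\|^2\le2\mu(\Gamma_r)\Big(1+\frac n{r^2y}\Big).$$
If $k\eta\le1$, use $e^{k\eta}-1\le2k\eta$ in (7) and add (3). If $k\eta>1$, the resulting bound exceeds 1 and holds trivially. We obtain:

**Proposition 3.** *Let $k$ be given by (6), with $k\ge2$. For every Boolean function $f$ and every integer $r\ge1$, the expected error of $F_1$ is at most*
$$2\mu(\Gamma_r)\Big(1+\frac{n}{r^2\log_3k}\Big)+\frac2k+5\cdot0.97^n.$$

Now consider the limits of all separation rules. Suppose that $l/l_0\to w\in[0,\infty)$. By (3), we may take the learning objects $\xi_1,\dots,\xi_l$ independent. Let $N$ be the set of $\alpha$ such that $\xi_j\notin[\alpha,\xi_i]$ for all $i\ne j$. On $N$ the set $S(\alpha)$ is empty, so a separation rule gives one and the same answer there.

Fix $\alpha$. For $e=\{i,j\}$, let $I_e$ indicate that $\xi_i\oplus\alpha$ and $\xi_j\oplus\alpha$ are comparable. Then $\alpha\in N$ exactly when $\sum I_e=0$. Also $\mathbf EI_e=2(3/4)^n-2^{-n}$, so $\lambda=\sum\mathbf EI_e\to w^2$.

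We include the short Poisson estimate, in the manner of [7]. Each $I_e$ is independent of the family indexed by pairs disjoint from $e$. Under this condition, Theorem 1 of [15] states that
$$\Big|\mathbf P\Big(\sum I_e=0\Big)-e^{-\lambda}\Big|\le\sum_{e\cap e'\ne\emptyset}\mathbf EI_e\,\mathbf EI_{e'}+\sum_{|e\cap e'|=1}\mathbf E[I_eI_{e'}].$$
The first sum is at most $4l^3(9/16)^n$. Conditioning on the common vertex bounds the second by
$$l^3\,\mathbf E_x\big(2^{-|x|}+2^{|x|-n}\big)^2\le4l^3(5/8)^n,$$
where $|x|$ is the Hamming weight. Both sums are $O(\kappa^n)$. Thus $\mathbf E\mu(N\cap C)=e^{-w^2}\mu(C)+o(1)$ for each class $C$.

To pass from the mean to the actual measure, we use the Efron-Stein inequality [16, Theorem 3.1]. It gives $\operatorname{Var}Y\le\sum_i\mathbf E(Y-Y_i)^2$ whenever $Y$ is a function of the independent $\xi_j$ and $Y_i$ is a function of those with $j\ne i$. Let $Y=\mu(N\cap C)$, and let $Y_i$ be the same quantity with $\xi_i$ deleted. The set of $\alpha$ with $\gamma\in[\alpha,\beta]$ has measure $2^{-\rho(\beta,\gamma)}$. Therefore
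$$|Y-Y_i|\le2\sum_{j\ne i}2^{-\rho(\xi_i,\xi_j)}.$$
The summands are independent, with mean $(3/4)^n$ and second moment $(5/8)^n$. Hence
$$\operatorname{Var}Y\le4l^2(5/8)^n+4l^3(9/16)^n\to0.$$
A constant answer on $N$ fails on all of $N\cap A$ or on all of $N\setminus A$. Chebyshev's inequality yields:

**Proposition 4.** *Let $l/l_0\to w\in[0,\infty)$ and let $f$ be arbitrary. With probability tending to 1, every separation rule has error at least*
$$e^{-w^2}\min\{\mu(A),1-\mu(A)\}-o(1).$$

## 3. Recovery of Compact Classes

We first settle what $F_0$ can do. If $f$ is strongly compact and $s=o(\sqrt n)$, then $r_+=o(\sqrt n)$, and $F_0$ recovers $f$ by Proposition 2. Conversely, given an integer sequence $r=o(\sqrt n)$, take $s=2r+\lceil\log n\rceil$. Then $r_-\ge r$ for large $n$. By Proposition 2, recovery at this size forces $\mu(\Gamma_r)\to0$.

Next let $\Phi$ be the standard normal distribution function, and suppose that
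$$\mu(A)\to\Phi(\theta),\quad\theta\in\mathbb R,\qquad l\to\infty,\qquad s/\sqrt n\to c\in[0,\infty].\tag{9}$$
Harper's theorem [11] says that if $|C|\ge|B(x,j)|$, then at least $|B(x,j+r)|$ vertices lie within distance $r$ of $C$. By the central limit theorem, if $\mu(C)\to\Phi(t)$ and $r/\sqrt n\to c$, then
$$\mu\{x:\rho(x,C)\le r\}\ge\Phi(t+2c)-o(1).\tag{10}$$
The $r$-neighbourhoods of the two classes cover the cube, and their intersection is $\Gamma_r$. So
$$\mu(\Gamma_r)\ge\Phi(\theta+2c)-\Phi(\theta-2c)-o(1).\tag{11}$$
When $c>0$ and $s=o(n)$, Proposition 2 transfers this bound to $\mu(U)$, with probability tending to 1. When $c=0$ the bound is trivial.

Passing to subsequences, it remains to treat $s/n\to\sigma\in(0,1]$. We show that each class $C$ then reaches almost every vertex, so that $\mu(U)\to1$ in probability.

If $\sigma=1$, apply (2) with $R=\lceil0.6n\rceil$ and $M=\lfloor|C|/2\rfloor$. A ball of radius $R$ misses only $o(2^n)$ vertices, while $pM\to\infty$ and $p2^R\to0$.

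If $\sigma<1$, the binary entropy satisfies $H(\sigma/2)>\sigma$. Choose $\tau<\sigma/2$ with $H(\tau)>\sigma$. Put $M=\lceil n2^s\rceil$ and
$$C'=\{x\in C:\ |C\cap B(x,2\tau n)|\ge M\}.$$
Every ball of radius $\tau n$ contains fewer than $M$ points of $C\setminus C'$. Averaging over centres gives $\mu(C\setminus C')\le M2^{-(H(\tau)+o(1))n}\to0$. By (10), almost every vertex is within $n^{2/3}$ of $C'$. For these vertices (2) applies with $R=\lceil2\tau n+n^{2/3}\rceil$, and both of its terms tend to 0.

The class $K(n)$ attains the bound. Indeed, if $f\in K(n)$ and $\mu(A)\to\Phi(\theta)$, the central limit theorem gives $(2k_i-n)/\sqrt n\to\theta$ for $i=1,2$. The set $\Gamma_r$ lies in $\{x:k_1-r<\rho(x,a)<k_2+r\}$, so (11) is an asymptotic equality. The first part of Proposition 2 gives the matching upper bound on $\mu(U)$.

Compactness alone does not suffice for $F_0$. Include each vertex in a set $Y$ independently with probability $n^{-3/2}$. A given ball of radius 2 misses $Y$ with probability at most $e^{-\sqrt n/2}$. We can therefore fix $Y$ with $\mu(Y)\le2n^{-3/2}$ such that almost every vertex is within distance 2 of $Y$. Let $f$ be the majority function with its values reversed on $Y$. Then
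$$\mu(A)\to\tfrac12,\qquad\mu(\Gamma_1)\le O(n^{-1/2})+(n+1)\mu(Y)\to0,\qquad\mu(\Gamma_2)\to1.$$
Let $l\to\infty$ and $s\to\infty$. Along subsequences with $s=o(n)$, Proposition 2 gives $\mu(U)\to1$ in probability. Subsequences with $s/n\to\sigma>0$ were treated above. In summary:

**Proposition 5.**

*(a) $F_0$ recovers $f$ for every sequence $l=2^{n-o(\sqrt n)}$ if and only if $f$ is strongly compact.*

*(b) Under (9), with probability tending to 1 the error of $F_0$ is at least $\Phi(\theta+2c)-\Phi(\theta-2c)-o(1)$. For $f\in K(n)$, the error converges in probability to $\Phi(\theta+2c)-\Phi(\theta-2c)$.*

*(c) There is a compact nondegenerate $f$ for which the error of $F_0$ tends to 1 in probability whenever $l\to\infty$ and $l=o(2^n)$.*

We turn to voting and assume $l/l_0\to\infty$. For nondegenerate $f\in K(n)$, one round over opposite-class pairs is enough. Put $m=\lfloor\frac12\min\{l,(6/5)^nl_0\}\rfloor$. From the first $2m$ learning objects form the vote $V=V_G$ with
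$$G(\beta,\gamma)=\mathbf 1_A(\gamma)-\mathbf 1_A(\beta).$$
Pairs within a class contribute nothing. An opposite-class pair in $S(\alpha)$ votes for the class of its intermediate object $\gamma$.

Define $\hat\theta$ so that $\Phi(\hat\theta)$ is the share of the class $A$ among these $2m$ objects. The rule $F_2$ answers $1$ if
$$V(\alpha)\ge\Phi(\hat\theta/\sqrt2)-\Phi(\sqrt2\,\hat\theta),\tag{12}$$
and $-1$ otherwise. If only one label occurs among these objects, it returns that label.

To analyse $F_2$, pass to a subsequence with $\mu(A)\to\Phi(\theta)$, $\theta\in\mathbb R$. Then $\hat\theta\to\theta$ in probability. The variable $Z(x)=(2\rho(x,a)-n)/\sqrt n$ is asymptotically standard normal, and $A$ differs from $\{Z\le\theta\}$ by measure $o(1)$. By (4),
$$\mathbf EV(\alpha)=T\mathbf 1_A(\alpha)-T\mathbf 1_A(\bar\alpha),$$
where $\bar\alpha$ is the antipode of $\alpha$. By (5) with $h=1$, we have $\mathbf E\|V-\mathbf EV\|^2\to0$.

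If $\gamma$ is obtained from $\alpha$ by flipping each coordinate with probability $1/3$, then $Z(\gamma)$ is a sum of $n$ independent terms $\pm n^{-1/2}$. Its mean is $Z(\alpha)/3$ and its variance is $8/9$. The Berry-Esseen theorem gives, uniformly in $\alpha$,
$$T\mathbf 1_{\{Z\le\theta\}}(\alpha)=\Phi\Big(\frac{3\theta-Z(\alpha)}{\sqrt8}\Big)+O(n^{-1/2}).$$
Since $T$ is a contraction and $Z(\bar\alpha)=-Z(\alpha)$, it follows that
$$\mathbf E\|V-\psi(Z)\|^2\to0,\qquad\psi(z)=\Phi\Big(\frac{3\theta-z}{\sqrt8}\Big)-\Phi\Big(\frac{3\theta+z}{\sqrt8}\Big).$$
The function $\psi$ is strictly decreasing, and the threshold in (12) tends in probability to $\psi(\theta)$. For every fixed $\delta>0$, the wrong answers in $\{|Z-\theta|>\delta\}$ therefore have measure tending to 0 in probability. Letting $\delta\to0$ shows that $F_2$ recovers $f$.

For the wider classes we use $F_1$. Since $l/l_0\to\infty$, we have $k\to\infty$. If $f$ is strongly compact, take $r=\lceil\sqrt{n/\log_3k}\,\rceil=o(\sqrt n)$ in Proposition 3. The expected error is at most $4\mu(\Gamma_r)+o(1)\to0$.

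If $f$ is only compact, assume
$$\frac{\log(l/l_0)}{1+n\mu(\Gamma_1)}\to\infty.\tag{13}$$
As $n\mu(\Gamma_1)=o(n)$, definition (6) gives $n\mu(\Gamma_1)/\log_3k\to0$. Proposition 3 with $r=1$ then shows that $F_1$ recovers $f$.

Finally, if $l/l_0$ does not tend to infinity, it converges to a finite limit along a subsequence. There Proposition 4 excludes recovery of any nondegenerate function. This completes the proof of the main result.

**Proposition 6.** *Let the learning set consist of $l$ uniformly random vertices, and let $l_0=(2/\sqrt3)^n$.*

*(a) If $l/l_0\to\infty$, then $F_1$ recovers every strongly compact function, in particular every $f\in K(n)$. Every nondegenerate $f\in K(n)$ is then also recovered by $F_2$, which uses only opposite-class pairs.*

*(b) $F_1$ recovers every compact function under (13). This condition holds for a suitable $l=(2/\sqrt3+o(1))^n$, and for all $l\ge(2/\sqrt3+\varepsilon)^n$ with $\varepsilon>0$ fixed.*

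*(c) If any separation rule recovers a nondegenerate function, then $l/l_0\to\infty$.*

## Conclusion

For nondegenerate strongly compact classes, including those of [4], two thresholds are now determined. The original logic separation rule needs $2^{n-o(\sqrt n)}$ random examples. Recovery by some separation rule is possible exactly when $l/(2/\sqrt3)^n\to\infty$, and voting achieves it. For general nondegenerate compact classes the base $2/\sqrt3$ remains optimal, although the original rule can fail at every size $o(2^n)$. In that generality our upper and lower bounds differ by a factor $2^{o(n)}$, and the upper bound uses pairs within a class as well as opposite-class pairs.
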